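# Calibrating the Proximal Bootstrap for Arbitrary Constraint Sets

Claude

*Autonomous unpublished manuscript*

We ask how the proximal bootstrap of Li (2022) must be calibrated if its optimal value confidence set is to be valid for every constraint set. We first take a quadratic objective with a Gaussian score of known covariance, and a closed constraint set that either is convex or contains the unconstrained population minimizer. The answer is to fix the scaling sequence at $2/\sqrt n$, double the bootstrap statistic, replace its quantile by an upper tail average, and add an explicit constant. The worst-case coverage over all dimensions and constraint sets then equals the nominal level. It falls below that level if the scale, the multiplier or the constant is lowered, or if the quantile is restored. The method extends, with no constraint qualification, to constraints that depend on an estimated finite-dimensional parameter and are not needed for identification. In fixed dimension it is uniformly asymptotically valid under a local quadratic expansion and a consistently bootstrapped score. The critical value is conservative in regular problems, but can be of much smaller order than the unconstrained one.

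Keywords: bootstrap, constrained optimization, uniform inference, expected shortfall, Ehrhard's inequality

## 1 Introduction

This paper studies confidence sets of the form $\{\beta: n(\hat Q_n(\beta)-\hat Q_n(\hat\beta_n))\le \hat c\}$, where $\hat\beta_n$ minimizes a sample objective $\hat Q_n$ over a constraint set $C$. Li (2022) proposes to take $\hat c$ from the proximal bootstrap, which minimizes over $C$ a randomly tilted quadratic centered at the estimate. The size of the tilt is set by a sequence $\alpha_n$. Pointwise consistency is obtained under $\alpha_n\to0$ and $\sqrt n\alpha_n\to\infty$, and Theorem 3 of that paper asserts that the resulting set is also uniformly conservative.

That assertion does not hold along drifting sequences. Its proof identifies the limit of the statistic with the minimum of a quadratic over a local constraint set. The limit is in fact the negative of that minimum, so the set inclusion established there gives stochastic dominance in the wrong direction. For a single nonnegative mean, coverage can tend to $1-2\alpha$ (Section 3.1). The published version, Li (2025), takes its critical value from an unconstrained quadratic program. This is valid, but the critical value no longer benefits from the constraints.

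We ask whether the constrained program can be kept. Is there a scale $\alpha_n$, and a way of reading a critical value from the draws, that attains the nominal level whatever the constraint set?

For quadratic objectives with Gaussian scores, Theorem 1 shows that there is. At the 95% level one sets $\alpha_n=2/\sqrt n$, averages the largest eighth of the doubled bootstrap statistics, and adds $1.36\sigma^2$. Here $\sigma^2$ is the largest eigenvalue of the score covariance relative to the Hessian. The guarantee needs no convexity, Chernoff regularity or information equality, and does not depend on the dimension. It holds simultaneously for all feasible initial estimates. Theorem 2 computes the worst-case coverage and shows that the calibration is sharp. It also shows that the original normalization has worst-case coverage zero at every fixed value of $\sqrt n\alpha_n$.

The theorem assumes nothing about the shape of $C$, so an estimated constraint can be treated as a fixed constraint on a larger parameter. This gives a bootstrap for estimated constraints that needs no constraint qualification (Theorem 4). We do not treat estimated constraints with nonzero population Lagrange multipliers.

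The failure of resampling near a boundary is well documented; see Andrews (2000), Andrews and Guggenberger (2010), and Drton and Williams (2011). In the Gaussian model one can invert exact tests as in Feldman and Cousins (1998), but this takes a separate simulation at each candidate value. Wasserman et al. (2020) and Takatsu and Kuchibhotla (2025) allow arbitrary constraints by splitting the sample. Bellec (2021) builds adaptive confidence balls for particular shape restrictions, and Cox and Shi (2023) use the active constraints to calibrate tests of linear inequalities.

The closest earlier work is the wild refitting of Wainwright (2025), developed further by Hu and Simchi-Levi (2025). It also adds rescaled noise to a fitted value and solves the problem again, in order to bound prediction risk. Wainwright allows unknown symmetric noise, which our finite-sample results do not. His analysis requires a firmly nonexpansive estimator and a scale matched to a bound on the estimation error, and the bound carries concentration terms. Our bootstrap statistic is also an offset complexity in the sense of Liang et al. (2015). Localizing a complexity around an estimate goes back to Bartlett et al. (2005) and Koltchinskii (2006). These results control rates, with slack in the constants. We know of no earlier result that attains a prescribed level, sharply, from a bootstrap at the estimate under an arbitrary constraint.

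The proof has two steps. The first averages over two independent copies of the score, both drawn from the worst tail event. It is similar in spirit to the "strange points" argument of Barber et al. (2021). The second uses Ehrhard's (1983) inequality to turn the resulting tail average into a tail probability, as Kwapień (1994) did for the mean and the median; see also Paouris and Valettas (2018).

Section 2 presents the results, Section 3 gives examples, and Section 4 concludes. The proofs are in Section 5.

## 2 Proximal Bootstrap

### 2.1 Notation

We write $\|h\|_H^2=h'Hh$, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\xi$ for a standard normal variable with density $\varphi$. A star on an operator means that it is computed conditionally on the data. We use the ideal bootstrap distribution and ignore simulation error.

For an integrable $X$ with quantile function $q_X$ and for $\gamma\in(0,1]$, the upper tail average, or expected shortfall, is

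$$\mathrm{ES}_\gamma(X)=\frac1\gamma\int_{1-\gamma}^1q_X(p)\,dp=\max\{E[wX]:\ 0\le w\le 1/\gamma,\ Ew=1\}.\tag{1}$$

The maximum is attained by a $w$ that is a function of $X$ (Föllmer and Schied (2016), Chapter 4). It follows that $\mathrm{ES}_\gamma$ is monotone, subadditive and nonincreasing in $\gamma$. It is at least $EX$, it is at least $q_X(1-\gamma)$ when $\gamma<1$, and

$$\mathrm{ES}_\gamma(X)\le \mathrm{ES}_\gamma(Y)+\gamma^{-1}E(X-Y)_+.\tag{2}$$

Let $s_\gamma=\mathrm{ES}_\gamma(\xi)=\varphi(z_\gamma)/\gamma$. This decreases continuously from $\infty$ to $0$ on $(0,1]$. For $\alpha\in(0,1/2]$, define $\gamma(\alpha)$ by

$$s_{\gamma(\alpha)}=z_\alpha .$$

For example, $\gamma(0.05)\approx0.1255$. The ratio $\gamma(\alpha)/\alpha$ is the probability equivalent level of Li and Wang (2023) for the normal law.

### 2.2 The Bootstrap Optimal Value

Let $\bar\beta_n\in C$ be an initial estimate and $\bar H_n$ a positive definite Hessian estimate. Let $W_n^*=\sqrt n(\hat l_n^*(\bar\beta_n)-\hat l_n(\bar\beta_n))$ be the centered bootstrap score. The proximal bootstrap minimizes

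$$\hat A_n^*(\beta)=\alpha_nW_n^{*\prime}(\beta-\bar\beta_n)+\tfrac12\|\beta-\bar\beta_n\|_{\bar H_n}^2$$

over $C$. With $\kappa=\sqrt n\alpha_n$, define

$$G_\kappa^*(\bar\beta_n)=-\frac{\sqrt n}{\alpha_n}\inf_{\beta\in C}\hat A_n^*(\beta)=\sup_{h\in\sqrt n(C-\bar\beta_n)}\Big\{-W_n^{*\prime}h-\frac1{2\kappa}\|h\|_{\bar H_n}^2\Big\}.$$

This is nonnegative and nondecreasing in $\kappa$. Li (2022) uses the $1-\alpha$ quantile of $G_\kappa^*(\hat\beta_n)/\kappa$, with $\kappa\to\infty$.

Let $\hat\Omega_n$ estimate the covariance of the score, and let $\hat\sigma^2$ be the largest eigenvalue of $\bar H_n^{-1}\hat\Omega_n$. Our critical value and confidence set are

$$\hat c=\mathrm{ES}^*_{\gamma(\alpha)}\big(G_2^*(\bar\beta_n)\big)+\tfrac12\hat\sigma^2z_\alpha^2,\qquad 
\mathcal C_{1-\alpha}=\big\{\beta:\ n(\hat Q_n(\beta)-\hat Q_n(\bar\beta_n))\le\hat c\big\}.\tag{3}$$

### 2.3 Constrained Estimators with Non-random Constraints

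We begin with a model in which the usual quadratic approximation is exact.

**Assumption 1.** *The set $C\subseteq\mathbb R^d$ is nonempty, closed and non-random. For all $h\in\mathbb R^d$,*

$$n\hat Q_n(\beta_0+h/\sqrt n)-n\hat Q_n(\beta_0)=(W+\ell)'h+\tfrac12h'Hh,$$

*where $H$ is positive definite, $W\sim N(0,\Omega)$, and $\ell$ is a non-random vector with $\ell'(\beta-\beta_0)\ge0$ for all $\beta\in C$. Moreover $\bar H_n=H$, $\hat\Omega_n=\Omega$, and $W_n^*\sim N(0,\Omega)$ independently of the data.*

The condition on $\ell$ holds for any $C$ when the population gradient vanishes at $\beta_0$. It also holds when $C$ is convex and $\beta_0$ is the constrained population minimizer. The assumption covers any nonlinear regression with Gaussian errors of known covariance: take $\beta$ to be the vector of means and $C$ the closure of the regression surface. We write $\sigma^2$ for the largest eigenvalue of $H^{-1}\Omega$.

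**Theorem 1.** *Suppose Assumption 1 holds and $\alpha\in(0,1/2]$. With probability at least $1-\alpha$,*

$$n\big(\hat Q_n(\beta_0)-\hat Q_n(\beta)\big)\le \mathrm{ES}^*_{\gamma(\alpha)}\big(G_2^*(\beta)\big)+\tfrac12\sigma^2z_\alpha^2\quad\text{for all }\beta\in C.$$

*In particular, $P(\beta_0\in\mathcal C_{1-\alpha})\ge1-\alpha$ for every estimator $\bar\beta_n$ with values in $C$.*

**Remark 1.** The initial estimate may be a local optimum, or the output of an algorithm stopped early. The bootstrap program, however, must be solved globally or bounded from above. Enlarging $C$ in that program can only increase $G_2^*$, so relaxations are allowed. For convex inequality constraints, linearizing at $\bar\beta_n$ is such a relaxation, and each draw is then a quadratic program.

**Remark 2.** If $C$ is convex and $\kappa\le2$, replacing $h$ by $\kappa h/2$ shows that $2G_\kappa^*/\kappa\ge G_2^*$. For convex constraints, twice the statistic of Li (2022) may therefore be used in (3) at any $\alpha_n\le2/\sqrt n$.

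**Remark 3.** Suppose $W$ is only square integrable with mean zero, and $W_n^*$ has the same law. Lemma 5.1 then gives the conclusion of Theorem 1 with $\gamma(\alpha)$ replaced by $\alpha$, and with the constant replaced by $\frac12\sup_{\|e\|_H=1}\mathrm{ES}_\alpha(e'W)^2$.

The next theorem examines each ingredient of (3). Consider the normal location model, which is Assumption 1 with $H=\Omega=I_d$ and $\ell=0$. Take $\bar\beta_n=\hat\beta_n$ and the critical value

$$a\,\mathrm{ES}^*_\gamma\big(G_\kappa^*(\hat\beta_n)\big)+b,\qquad \kappa>0,\ a>0,\ b\ge0 .$$

By *worst-case coverage* we mean the infimum of the coverage probability over $d$, closed sets $C\subseteq\mathbb R^d$, and $\beta_0\in C$.

**Theorem 2.** *Let $\alpha\in(0,1/2)$.*

*(i) If $a<1$, or $a=1/\kappa$, or $a=1$ and $\kappa<2$, the worst-case coverage is zero, even over Euclidean balls.*

*(ii) If $\kappa<2$, the worst-case coverage is zero for every $a$, even over finite sets.*

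*Both statements hold for every $\gamma\in(0,1]$ and $b\ge 0$, and also with any fixed quantile in place of $\mathrm{ES}^*_\gamma$.*

*(iii) If $\kappa\ge2$, $a=1$, $\gamma=\gamma(\alpha)$ and $b\le z_\alpha^2/2$, the worst-case coverage equals $\Phi(\sqrt{2b})$. The infimum over convex sets is the same. In particular, (3) has worst-case coverage exactly $1-\alpha$.*

*(iv) If the tail average in (3) is replaced by the $1-\alpha$ quantile, the worst-case coverage is at most $1-\alpha-\Phi(-17z_\alpha/8)$.*

**Remark 4.** The case $a=1/\kappa$ is the original normalization, so no fixed value of $\sqrt n\alpha_n$ repairs it. Part (iii) shows that the additive constant is not an artifact of the proof: without it, the worst-case coverage is one half. We do not claim that $\gamma(\alpha)$ is the largest valid tail fraction, or that the constant is still needed when $a>1$.

We next bound the size of the critical value. Let $T_n=n(\hat Q_n(\beta_0)-\hat Q_n(\hat\beta_n))$ and

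$$M=\sup_{h\in\sqrt n(C-\beta_0)}\{-W'h-\tfrac18\|h\|_H^2\}.$$

**Theorem 3.** *Suppose Assumption 1 holds with $\ell=0$ and $\beta_0\in C$. Let $\alpha\in(0,1/2]$ and $\bar\beta_n=\hat\beta_n$. Then*

$$\hat c\le \mathrm{ES}_{\gamma(\alpha)}(M)+M+\tfrac52\sigma^2z_\alpha^2 .$$

*If $C$ is star-shaped about $\beta_0$, in particular if it is convex, then $E\hat c\le 8\,\mathrm{ES}_{\gamma(\alpha)}(T_n)+\frac52\sigma^2z_\alpha^2$.*

For convex constraints, the critical value is thus bounded by a constant multiple of the tail average of the true statistic at the unknown $\beta_0$, plus a dimension-free term.

**Remark 5.** There is a price in regular problems. When $C=\mathbb R^d$, $G_2^*$ is twice the unconstrained statistic $\frac12W_n^{*\prime}H^{-1}W_n^*$. To guard against this, take the smaller of $\hat c$ at level $1-\alpha_1$ and the $1-\alpha_2$ quantile of the unconstrained statistic. Under Assumption 1, this has coverage at least $1-\alpha_1-\alpha_2$.

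### 2.4 Constrained Estimators with Estimated Constraints

Now let the constraint set be $C(\hat\eta_n)$, where $\eta\mapsto C(\eta)\subseteq\mathbb R^d$ is a known family and $\hat\eta_n$ estimates $\eta_0\in\mathbb R^m$. We place no condition on the family. Write $U_n=\sqrt n(\hat\eta_n-\eta_0)$, and let $U_n^*$ be its bootstrap counterpart.

Fix a positive definite $m\times m$ matrix $\Gamma$. For $\bar\beta_n\in C(\hat\eta_n)$, define

$$\tilde G^*=\tfrac14\|U_n^*\|_\Gamma^2+\sup_{h,v}\Big\{-W_n^{*\prime}h-\tfrac14\|h\|_{\bar H_n}^2-\tfrac14\|v\|_\Gamma^2:\ \bar\beta_n+\tfrac{h}{\sqrt n}\in C\big(\hat\eta_n+\tfrac{U_n^*+v}{\sqrt n}\big)\Big\}.$$

The constraints are resampled, and may then be moved by $v$ at a quadratic cost. This resembles the elastic mode of sequential quadratic programming (Gill et al. (2005)). The program is always feasible, since one can take $h=0$ and $v=-U_n^*$.

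Let $\tilde\sigma^2$ be the largest eigenvalue of $\mathrm{diag}(\bar H_n,\Gamma)^{-1}\hat V_n$, where $\hat V_n$ estimates the covariance of the stacked vector $(W,-\frac12\Gamma U_n)$. Define $\tilde{\mathcal C}_{1-\alpha}$ as in (3), with the critical value $\mathrm{ES}^*_{\gamma(\alpha)}(\tilde G^*)+\frac12\tilde\sigma^2z_\alpha^2$. If $C(\hat\eta_n)$ is empty, set $\tilde{\mathcal C}_{1-\alpha}=\mathbb R^d$.

**Assumption 2.** *The expansion in Assumption 1 holds with $\ell=0$, and $\bar H_n=H$. The pair $(W,U_n)$ is centered Gaussian, $(W_n^*,U_n^*)$ is an independent copy of it, and $\hat V_n$ is the true covariance.*

**Theorem 4.** *Suppose Assumption 2 holds and $\alpha\in(0,1/2]$. For every family $C(\cdot)$, every $\Gamma$, and every estimator $\bar\beta_n\in C(\hat\eta_n)$, we have $P(\beta_0\in\tilde{\mathcal C}_{1-\alpha})\ge1-\alpha$.*

The noise in the constraints may be arbitrarily correlated with the score. The gradients of the active constraints may be linearly dependent, may vanish, or may not exist.

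### 2.5 Uniformity

We now drop normality and the exact quadratic form, keeping $d$ and $m$ fixed. Let $\mathcal P$ be a class of distributions, and write $\beta_0=\beta_0(P)$. The non-random closed constraint set may vary with $n$ and $P$.

**Assumption 3.** *For every sequence $P_n\in\mathcal P$, every subsequence has a further subsequence along which the following hold, for some positive definite $H$, some $\Omega\neq0$, and some random vectors $W_n$.*

*(i) $W_n\rightsquigarrow N(0,\Omega)$, $\bar H_n\xrightarrow{p}H$ and $\hat\Omega_n\xrightarrow{p}\Omega$. The conditional law of $W_n^*$ converges weakly in probability to $N(0,\Omega)$.*

*(ii) The estimate $\bar\beta_n$ is feasible, and with $h_n=\sqrt n(\bar\beta_n-\beta_0)$,*

$$n\big(\hat Q_n(\beta_0)-\hat Q_n(\bar\beta_n)\big)\le\big(-W_n'h_n-\tfrac12h_n'Hh_n\big)_++o_P(1).$$

Condition (ii) holds if $\bar\beta_n$ is feasible and consistent, the population gradient vanishes at $\beta_0$, and Assumption 2 of Li (2022) holds along the sequence. That assumption gives the quadratic expansion with remainder $o_P(1+\|h_n\|^2)$. The remainder is $o_P(1)$ when $\|h_n\|$ is bounded, and the left side of (ii) is negative with high probability when $\|h_n\|$ is large.

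**Theorem 5.** *Let $\alpha\in(0,1/2)$. Under Assumption 3,*

$$\liminf_{n\to\infty}\inf_{P\in\mathcal P}P(\beta_0\in\mathcal C_{1-\alpha})\ge1-\alpha .$$

*The same holds for $\tilde{\mathcal C}_{1-\alpha}$ if $\bar\beta_n\in C(\hat\eta_n)$ and Assumption 3 holds with $(W_n,-\frac12\Gamma U_n)$, $(W_n^*,-\frac12\Gamma U_n^*)$ and $\hat V_n$ in place of $W_n$, $W_n^*$ and $\hat\Omega_n$ in part (i).*

**Remark 6.** The rescaled constraint sets need not converge, and no rate of drift is excluded. Projecting either confidence set gives uniformly valid intervals for functions of $\beta_0$.

## 3 Examples

The examples are analytical. All of them use $H=\Omega=I_d$ and $\ell=0$.

### 3.1 Boundary Constrained Maximum Likelihood

Let $d=1$ and $C=[0,\infty)$. Suppose that $\sqrt n\beta_0\to\infty$ and $\beta_0/\alpha_n\to0$. Then $T_n\rightsquigarrow\xi^2/2$. However, $(C-\hat\beta_n)/\alpha_n$ tends to $[0,\infty)$, so the bootstrap statistic of Li (2022) converges to $\xi_+^2/2$. Its $1-\alpha$ quantile tends to $z_\alpha^2/2$, and coverage tends to $1-2\alpha$.

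The set (3) is valid here, but it is not competitive. At the 95% level its critical value tends to about $5.4$, against the exact value $1.92$. Remark 5 is meant for such cases.

### 3.2 Sparse and Monotone Means

The unconstrained critical value is of order $d$. If $C$ is the nonconvex set of vectors with at most $k$ nonzero entries, then $M\le2\max_{|J|\le2k}\|W_J\|^2$. For fixed $\alpha$, Theorem 3 and (2) give $E\hat c=O(k\log(ed/k))$.

If $C$ is the cone of nondecreasing sequences and $\beta_0$ has $k$ constant pieces, then $\sqrt n(C-\beta_0)$ lies in a product of $k$ monotone cones. The statistical dimension of that product is at most $k\log(ed/k)$ (Bellec (2021)). Hence $2ET_n\le k\log(ed/k)$, and again $E\hat c=O(k\log(ed/k))$, now without knowledge of $k$.

### 3.3 Estimated Inequality Constraints

For linear constraints $\hat A_n\beta\le\hat b_n$, as in Hsieh et al. (2022), let $\hat\eta_n$ collect the entries of $\hat A_n$ and $\hat b_n$. Theorems 4 and 5 then apply with no rank condition, however many constraints are active.

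For an estimated budget $C(\eta)=\{\beta:\|\beta\|_1\le\eta\}$ and $\Gamma=1$, any feasible $h$ satisfies $\|h\|_1\le2\sqrt n\hat\eta_n+U_n^*+v$. Therefore

$$\tilde G^*\le2\sqrt n\,\hat\eta_n\|W_n^*\|_\infty+\big(\|W_n^*\|_\infty+\tfrac12U_n^*\big)^2 .$$

If $U_n$ has bounded variance, the critical value is $O(\hat\eta_n\sqrt{n\log d}+\log d)$.

## 4 Conclusion

The proximal bootstrap can keep its constraints and still give uniformly valid confidence sets. It has to be run at the scale $2/\sqrt n$, doubled, and read through a tail average with an additive constant. In the Gaussian quadratic model this calibration attains the nominal level exactly in the worst case. Two questions remain open. One is whether the loss in regular problems can be avoided without a Bonferroni correction. The other is whether the argument extends to estimated constraints that are needed for identification.

## 5 Appendix

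### 5.1 Preliminary Results

For a nonempty set $D\subseteq\mathbb R^d$, $x\in D$ and $z\in\mathbb R^d$, let

$$G_\kappa(x,z)=\sup_{y\in D}\Big\{z'(y-x)-\frac1{2\kappa}\|y-x\|^2\Big\},$$

so that $0\le G_\kappa(x,z)\le\kappa\|z\|^2/2$. Given a square integrable random vector $Z$ and $\gamma\in(0,1]$, define

$$c_\gamma(x)=\mathrm{ES}_\gamma\big(G_2(x,Z)\big),\qquad R_\gamma(z)=\sup_{x\in D}\big\{z'x-\tfrac12\|x\|^2-c_\gamma(x)\big\}.$$

The function $R_\gamma$ is convex. It lies above an affine function and below $\|z\|^2/2$, so it is finite and $R_\gamma(Z)$ is integrable. We do not require $0\in D$.

**Lemma 5.1.** $\mathrm{ES}_\gamma(R_\gamma(Z))\le\frac12\sup_{\|e\|=1}\mathrm{ES}_\gamma(e'Z)^2$.

*Proof.* Let $w=w(Z)$ attain the maximum in (1) for $R_\gamma(Z)$, and write $E_w[\cdot]=E[w\,\cdot]$. A supremum of continuous functions on $\mathbb R^d$ equals the supremum of a countable subfamily. Hence there are increasing finite sets $D_j\subseteq D$ such that the maxima $R^{(j)}$ over $D_j$ increase pointwise to $R_\gamma$.

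Fix $j$, and let $X=X(Z)\in D_j$ be a measurable maximizer. Put $\bar x=E_wX$ and $\bar z=E_wZ$. The same $w$ is admissible in (1) for every $G_2(x,Z)$, and $X\in D$. So for every $x\in D$,

$$c_\gamma(x)\ge E_wG_2(x,Z)\ge E_w\big[Z'(X-x)-\tfrac14\|X-x\|^2\big].$$

Now average over $x$ with respect to the law of $X$ under $E_w$. Two independent copies $X,\tilde X$ from this law satisfy $E\|X-\tilde X\|^2=2E_w\|X\|^2-2\|\bar x\|^2$. Therefore

$$E_wc_\gamma(X)\ge E_w[Z'X]-\bar z'\bar x-\tfrac12E_w\|X\|^2+\tfrac12\|\bar x\|^2 .$$

Rearranging,

$$E_wR^{(j)}(Z)=E_w\big[Z'X-\tfrac12\|X\|^2-c_\gamma(X)\big]\le\bar z'\bar x-\tfrac12\|\bar x\|^2\le\tfrac12\|\bar z\|^2 .$$

Let $j\to\infty$ and use monotone convergence. Finally, (1) gives $e'\bar z\le\mathrm{ES}_\gamma(e'Z)$ for every unit vector $e$. ∎

**Lemma 5.2.** *Let $Z$ be Gaussian, and let $f$ be a finite convex function with $f(Z)$ integrable. Then $P\big(f(Z)>\mathrm{ES}_\gamma(f(Z))\big)\le1-\Phi(s_\gamma)$.*

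*Proof.* Composing $f$ with an affine map, we may assume that $Z$ is standard normal, with law $\mu$. Ehrhard's (1983) inequality states that for nonempty closed convex sets $A,B$ and $\lambda\in(0,1)$,

$$\Phi^{-1}\big(\mu(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\mu(A))+(1-\lambda)\Phi^{-1}(\mu(B)).$$

Let $\psi(t)=q_{f(Z)}(\Phi(t))$. The sets $A=\{f\le\psi(t_1)\}$ and $B=\{f\le\psi(t_2)\}$ have measures at least $\Phi(t_1)$ and $\Phi(t_2)$. On $\lambda A+(1-\lambda)B$ we have $f\le\lambda\psi(t_1)+(1-\lambda)\psi(t_2)$. By Ehrhard's inequality, this set has measure at least $\Phi(\lambda t_1+(1-\lambda)t_2)$. Hence $\psi$ is convex, and Jensen's inequality gives

$$\mathrm{ES}_\gamma(f(Z))=E[\psi(\xi)\mid\xi>z_\gamma]\ge\psi(s_\gamma).$$

The claim follows because $P(f(Z)>\psi(s_\gamma))\le1-\Phi(s_\gamma)$. ∎

**Lemma 5.3.** *Let $Z\sim N(0,\Sigma)$, and let $\sigma^2$ be the largest eigenvalue of $\Sigma$. For $0\le t\le s_\gamma$,*

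$$P\big(R_\gamma(Z)>\tfrac12\sigma^2t^2\big)\le1-\Phi(t).$$

*Proof.* Choose $\gamma'\in[\gamma,1]$ with $s_{\gamma'}=t$. Then $c_{\gamma'}\le c_\gamma$, so $R_\gamma\le R_{\gamma'}$. Lemma 5.1 gives $\mathrm{ES}_{\gamma'}(R_{\gamma'}(Z))\le\frac12\sigma^2t^2$. Apply Lemma 5.2 to $R_{\gamma'}$. ∎

### 5.2 Proofs of Theorems

We use the standardized variables

$$x=H^{1/2}\sqrt n(\beta-\beta_0),\qquad D=H^{1/2}\sqrt n(C-\beta_0),\qquad Z=-H^{-1/2}W,\qquad Z^*=-H^{-1/2}W_n^*.$$

The largest eigenvalue of the covariance of $Z$ is $\sigma^2$. Under Assumption 1, $G_\kappa^*(\beta)=G_\kappa(x,Z^*)$.

#### 5.2.1 Proof of Theorem 1

Let $\gamma=\gamma(\alpha)$. For $\beta\in C$, the condition on $\ell$ gives

$$n\big(\hat Q_n(\beta_0)-\hat Q_n(\beta)\big)\le Z'x-\tfrac12\|x\|^2\le c_\gamma(x)+R_\gamma(Z).$$

Here $c_\gamma(x)=\mathrm{ES}^*_\gamma(G_2^*(\beta))$. Apply Lemma 5.3 with $t=s_\gamma=z_\alpha$. ∎

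#### 5.2.2 Proof of Theorem 2

In this model $Z$ is standard normal and $0\in D$. The statistic is $T=\max_{x\in D}\{Z'x-\frac12\|x\|^2\}$, and we write $\hat x$ for the maximizer. The $p$ quantile is at most $\mathrm{ES}_{1-p}$, so it suffices to prove (i) and (ii) for tail averages.

(i) Let $D$ be the ball of radius $r\sqrt d$ about the origin, with $0<r\le1$, and let $d\to\infty$. Then $\|\hat x\|^2/d\to r^2$ and $T/d\to r-r^2/2$ in probability. Completing the square,

$$G_\kappa(\hat x,Z^*)=\frac1{2\kappa}\Big[\kappa^2\|Z^*\|^2-\big(\|\hat x+\kappa Z^*\|-r\sqrt d\big)_+^2\Big].$$

Since $Z^*$ is independent of $\hat x$, we have $\|\hat x+\kappa Z^*\|^2/d\to r^2+\kappa^2$. Hence $G_\kappa(\hat x,Z^*)/d$ converges in probability to

$$g(r)=\frac r\kappa\Big(\sqrt{r^2+\kappa^2}-r\Big)=r-\frac{r^2}\kappa+O(r^3).$$

The convergence also holds in $L^1$, because $0\le G_\kappa/d\le\kappa\|Z^*\|^2/(2d)$ and this bound is uniformly integrable. By (2), the critical value divided by $d$ tends to $ag(r)$ in probability.

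Coverage therefore tends to zero whenever $ag(r)<r-r^2/2$. This holds for small $r$ if $a<1$, or if $a=1$ and $\kappa<2$. If $a=1/\kappa$ it holds at $r=1$, since $g(1)/\kappa=1/(1+\sqrt{1+\kappa^2})<1/2$.

(ii) Choose $t\in(\kappa,2)$. Let $L=\sqrt{2\log d}$, $\rho=tL$ and $D=\{0,\rho e_1,\dots,\rho e_d\}$, where the $e_j$ are the coordinate vectors. Since $\max_jZ_j/L\to1$ in probability, $T/L^2\to t-t^2/2>0$. So $T\to\infty$, and $\hat x\ne0$ with probability tending to one. At $\hat x=\rho e_i$,

$$G_\kappa(\hat x,Z^*)\le\rho\Big(-Z_i^*-\frac\rho{2\kappa}\Big)_++\rho\Big(\max_jZ_j^*-Z_i^*-\frac\rho\kappa\Big)_+.$$

The mean of the first term tends to zero. The variable $\max_jZ_j^*-Z_i^*$ is a 2-Lipschitz function of $Z^*$ with mean at most $L$. By Gaussian concentration, the second term has mean at most $\rho\int_{(t/\kappa-1)L}^\infty e^{-u^2/8}du$, which tends to zero. By (2), the critical value tends to $b$, and coverage tends to zero.

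(iii) Coverage is at least $\Phi(\sqrt{2b})$, by Lemma 5.3 with $t=\sqrt{2b}$ and the inequality $G_\kappa\ge G_2$.

For the converse, take $\rho>0$, $\tau\ge4\rho^2$ and $d\ge4\tau$. Consider the convex set

$$D=\big\{(t\rho,v):\ 0\le t\le1,\ \|v\|\le t\tau/\sqrt d\big\}\subset\mathbb R\times\mathbb R^d .$$

Write $Z=(Z_0,Z_1)$ and $N=\|Z_1\|/\sqrt d$, and define $N^*$ from $Z^*$ in the same way. Suppose that $Z_0>0$ and $N\ge1/2$. For fixed $t$, the best $v$ lies on the boundary of its ball and gives the value

$$t(\rho Z_0+\tau N)-\tfrac12t^2(\rho^2+\tau^2/d).$$

This increases on $[0,1]$, because $\tau N\ge\tau/2\ge\rho^2+\tau^2/d$. Hence $\hat x=(\rho,\hat v)$ with $\|\hat v\|=\tau/\sqrt d$, and

$$T=\tau N+\rho Z_0-\tfrac12(\rho^2+\tau^2/d).$$

Dropping the quadratic term in $G_\kappa$ gives $G_\kappa(\hat x,Z^*)\le\max\{\tau N^*,-\rho Z_0^*\}-Z_1^{*\prime}\hat v$. By (2),

$$\mathrm{ES}^*_\gamma\big(G_\kappa(\hat x,Z^*)\big)\le\tau+\gamma^{-1}\big\{\tau E|N^*-1|+E(\rho\xi-\tau)_++\tau/\sqrt d\big\}.$$

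Let $d\to\infty$ and then $\tau\to\infty$. The worst-case probability of noncoverage is at least

$$P(\rho Z_0-\rho^2/2>b)=1-\Phi(b/\rho+\rho/2).$$

Take $\rho=\sqrt{2b}$ if $b>0$, and let $\rho\downarrow0$ if $b=0$.

(iv) Write $z=z_\alpha$. Let $B\subset\mathbb R^d$ be the ball of radius $z^2/\sqrt d$ about the origin, and let

$$D=\{0\}\cup(\{z\}\times B)\cup(\{-4z\}\times B).$$

As $d\to\infty$,

$$T=\max\big\{0,\ z^2+zZ_0-\tfrac12z^2,\ z^2-4zZ_0-8z^2\big\}+o_P(1).$$

The limit exceeds $z^2+z^2/2$ exactly when $Z_0>z$ or $Z_0<-17z/8$. Also $\hat x\ne0$ whenever $T>0$.

Consider $x\in\{z\}\times B$, and suppose that $Z_0^*\ge-5z/4$. Up to an $o_P(1)$ term whose bound does not depend on $x$, the three parts of $D$ contribute to $G_2(x,Z^*)$ at most

$$z^2,\qquad z^2-5zZ_0^*-\tfrac{25}4z^2\le z^2,\qquad -zZ_0^*-\tfrac14z^2\le z^2 .$$

For $x\in\{-4z\}\times B$ and $Z_0^*\le5z/4$, the contributions are at most

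$$z^2,\qquad z^2+5zZ_0^*-\tfrac{25}4z^2\le z^2,\qquad 4zZ_0^*-4z^2\le z^2 .$$

In both cases the condition on $Z_0^*$ has probability $\Phi(5z/4)>1-\alpha$. So whenever $\hat x\neq0$, the $1-\alpha$ bootstrap quantile is at most $z^2+o(1)$. The lower limit of the noncoverage probability is therefore at least $\alpha+\Phi(-17z/8)$. ∎

#### 5.2.3 Proof of Theorem 3

Let $\gamma=\gamma(\alpha)$ and $M(z)=\sup_{y\in D}\{z'y-\frac18\|y\|^2\}$, so that $M=M(Z)$. Since $\|y-\hat x\|^2\ge\frac12\|y\|^2-\|\hat x\|^2$,

$$G_2(\hat x,z)\le M(z)-z'\hat x+\tfrac14\|\hat x\|^2 .$$

By subadditivity,

$$c_\gamma(\hat x)\le\mathrm{ES}_\gamma(M)+\sigma z_\alpha\|\hat x\|+\tfrac14\|\hat x\|^2\le\mathrm{ES}_\gamma(M)+\tfrac38\|\hat x\|^2+2\sigma^2z_\alpha^2 .$$

Because $0\in D$, we have $Z'\hat x\ge\frac12\|\hat x\|^2$. Hence $M\ge Z'\hat x-\frac18\|\hat x\|^2\ge\frac38\|\hat x\|^2$, which gives the first claim.

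If $D$ is star-shaped about $0$, then $y/4\in D$ for every $y\in D$. So $T_n\ge\frac14(Z'y-\frac18\|y\|^2)$ for every $y\in D$, that is, $M\le4T_n$. The second claim follows from $EM\le\mathrm{ES}_\gamma(M)$. ∎

#### 5.2.4 Proof of Theorem 4

Define

$$K=\big\{(h,u):\ \beta_0+h/\sqrt n\in C(\eta_0+u/\sqrt n)\big\},\qquad\tilde H=\mathrm{diag}(H,\Gamma),\qquad\tilde W=(W,-\tfrac12\Gamma U_n).$$

The set $K$ is non-random. If it is empty, there is nothing to prove. Whenever $C(\hat\eta_n)$ is nonempty, $K$ contains $k_n=(h_n,U_n)$, where $h_n=\sqrt n(\bar\beta_n-\beta_0)$. The two terms involving $\|U_n\|_\Gamma^2$ cancel, so

$$-\tilde W'k_n-\tfrac12\|k_n\|_{\tilde H}^2=-W'h_n-\tfrac12\|h_n\|_H^2=n\big(\hat Q_n(\beta_0)-\hat Q_n(\bar\beta_n)\big).\tag{4}$$

Write a general element of $K-k_n$ as $(h,U_n^*+v)$. Since

$$\tfrac12U_n^{*\prime}\Gamma(U_n^*+v)-\tfrac14\|U_n^*+v\|_\Gamma^2=\tfrac14\|U_n^*\|_\Gamma^2-\tfrac14\|v\|_\Gamma^2,$$

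we obtain, with $\tilde W^*=(W_n^*,-\frac12\Gamma U_n^*)$,

$$\tilde G^*=\sup_{k\in K-k_n}\big\{-\tilde W^{*\prime}k-\tfrac14\|k\|_{\tilde H}^2\big\}.\tag{5}$$

Apply Lemma 5.3 with $D=\tilde H^{1/2}K$, $Z=-\tilde H^{-1/2}\tilde W$ and $t=z_\alpha$. ∎

#### 5.2.5 Proof of Theorem 5

It suffices to bound noncoverage along a subsequence on which Assumption 3(i) and (ii) hold. Let $\gamma=\gamma(\alpha)$ and $W\sim N(0,\Omega)$. Standardize with the limit $H$, and put $Z=-H^{-1/2}W$, $Z_n=-H^{-1/2}W_n$ and $x_n=H^{1/2}h_n$. Let $c_n$ and $R_n$ be the functions $c_\gamma$ and $R_\gamma$ built from the Gaussian vector $Z$ and the $n$th standardized constraint set.

We first bound the critical value from below. For a set $K\ni0$ and a positive definite $A$, let

$$g_K(w,A)=\sup_{h\in K}\{-w'h-\tfrac14h'Ah\}.$$

The supremum may be restricted to $\|h\|\le r(w,A)=4\|w\|/\lambda_{\min}(A)$. With $r=\max\{r(w,A),r(\tilde w,\tilde A)\}$, it follows that

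$$|g_K(w,A)-g_K(\tilde w,\tilde A)|\le r\|w-\tilde w\|+\tfrac14r^2\|A-\tilde A\|,$$

whatever $K$ is.

Suppose that $A_j\to H$ and $Y_j\rightsquigarrow W$. By the Skorokhod representation, we may take $Y_j\to W$ almost surely. Then $(g_K(W,H)-g_K(Y_j,A_j))_+$ is at most $W'H^{-1}W$. It is also at most a variable that does not depend on $K$ and tends to zero almost surely. By (2) and dominated convergence,

$$\limsup_j\ \sup_{K\ni0}\big\{\mathrm{ES}_\gamma(g_K(W,H))-\mathrm{ES}_\gamma(g_K(Y_j,A_j))\big\}\le0 .$$

So for each $\epsilon>0$, the supremum is at most $\epsilon$ whenever the matrix is close enough to $H$ and the law is close enough to $N(0,\Omega)$ in the bounded Lipschitz metric. Take $K=\sqrt n(C-\bar\beta_n)$. Assumption 3(i) then yields

$$\hat c\ge c_n(x_n)+\tfrac12\sigma^2z_\alpha^2-o_P(1).$$

Next, let $R_n^+=\max\{R_n,0\}$. Since $c_n\ge0$, Assumption 3(ii) gives

$$n\big(\hat Q_n(\beta_0)-\hat Q_n(\bar\beta_n)\big)\le c_n(x_n)+R_n^+(Z_n)+o_P(1).$$

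Noncoverage therefore implies $R_n^+(Z_n)>\frac12\sigma^2z_\alpha^2-o_P(1)$.

The functions $R_n^+$ are convex and lie between $0$ and $\|z\|^2/2$. They are thus Lipschitz on each ball, uniformly in $n$. Under a coupling with $Z_n\to Z$ almost surely, $R_n^+(Z_n)-R_n^+(Z)\to0$ almost surely. Since $\sigma>0$, Lemma 5.3 shows that for every $t\in(0,z_\alpha)$,

$$\limsup_n P_n(\beta_0\notin\mathcal C_{1-\alpha})\le\limsup_nP\big(R_n(Z)>\tfrac12\sigma^2t^2\big)\le1-\Phi(t).$$

Let $t\uparrow z_\alpha$.

For estimated constraints, the first equality in (4) is an algebraic identity, and (5) holds with $\bar H_n$ in place of $H$. The same argument therefore applies to the set $K$ of Section 5.2.4, with the stacked score and the matrix $\mathrm{diag}(\bar H_n,\Gamma)$. ∎
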